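\documentclass[twoside,leqno,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\PP{\mathcal P}

\title{An Axiomatic Characterization of HITS and Multi-Dimensional HITS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all centrality measures for multi-dimensional networks that give equal scores in regular networks, multiply under Kronecker products, change little when components of polynomially small total score are deleted, and are not constant on one small test network. Scores are probability vectors, and the measure must be defined on all weighted, or on all unweighted, networks of a fixed order $d\ge2$. These measures are exactly the Multi-Dimensional HITS centralities of Arrigo and Tudisco, expressed as shares and extended to exponents $\alpha_s>-1$ whose positive parts satisfy their spectral radius condition. No axiom mentions eigenvectors or mutual reinforcement. For nonnegative exponents we also prove a perturbation bound with an optimal constant, which depends neither on the size of the network nor on a spectral gap. For directed graphs, a variant of the axioms characterizes Kleinberg's HITS, up to the choice among dominant singular vectors.
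\end{abstract}

\section{Introduction}
Many rules are available for ranking the nodes, layers and time stamps of a network, and there is rarely a ground truth against which to compare them. Kleinberg's HITS \cite{K99} starts from the postulate that hubs and authorities reinforce each other linearly. Its scores can be ambiguous, can vanish on nodes that have links \cite{Far06}, and can be overturned by a small change in the data \cite{NZJ01}. Arrigo and Tudisco \cite{AT19} extended HITS to adjacency tensors and raised the reinforcement equations to powers $\alpha_s>0$. They proved that the resulting \emph{Multi-Dimensional HITS} (MD-HITS) is uniquely defined on every network when a small matrix $M_\alpha$, built from the exponents, has spectral radius below one. They also observed that objective criteria for judging the rankings are lacking. This leaves open whether the powers are one convenient repair among many, or whether there is a reason to rank in this particular way.

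In this paper we show that there is such a reason. We regard a centrality as a rule that divides one unit of importance among the components of each dimension, and we ask three things of it.
\begin{itemize}
\item \emph{Uniformity.} In a regular network, importance is divided equally.
\item \emph{Product rule.} If a network is composed of two independent aspects, shares multiply. For example, suppose that the citation volume between two research groups is a factor depending on their topics times a factor depending on their countries. Then the share of a group should be the share of its topic times the share of its country.
\item \emph{Stability.} Discarding components that the rule itself considers negligible has a negligible effect.
\end{itemize}
A fourth condition excludes rules that cannot distinguish an isolated link from a complete block.

Our main result, Theorem~\ref{thm:main}, states that a centrality defined on all networks of a given order has these four properties if and only if it is MD-HITS with exponents $\alpha_s>-1$ such that $\rho(M_{\alpha^+})<1$. Here $\alpha^+$ is the positive part of $\alpha$, and the MD-HITS vectors are converted to shares as in Definition~\ref{def:md}. Thus mutual reinforcement, the power form of the nonlinearity, positivity of the scores on disconnected networks and the spectral radius condition all follow from the axioms. The exponents can be read off from networks with three links.

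Two further results accompany the characterization. For nonnegative exponents, Theorem~\ref{thm:pert} bounds the effect of any change in the links, with an optimal constant and without a spectral gap. Theorem~\ref{thm:hits} treats directed graphs with hubs and authorities in symmetric roles, and replaces stability by a condition that HITS does satisfy. The resulting centralities are indexed by one exponent $\alpha\in[-1,1]$. Degree is the case $\alpha=0$, and HITS, up to tie-breaking, is the case $\alpha=1$.

We discuss earlier work in \S\ref{sec:related}. In \S\ref{sec:model} we state the axioms and verify them for MD-HITS. The converse is proved in \S\ref{sec:char}. The examples in \S\ref{sec:examples} show, among other things, that none of the four axioms can be omitted.

\subsection{Related work}\label{sec:related}
Axiomatic characterizations are known for undamped PageRank \cite{PV04,AT05}, in-degree \cite{BRRT05}, eigenvector centrality \cite{Kit16} and a ranking based on matrix scaling \cite{Dem14}. W\k{a}s and Skibski \cite{WS21} characterize eigenvector centrality, Katz centrality, Katz prestige and PageRank within a single system, mainly through invariance under local changes of the graph. Boldi and Vigna \cite{BV14} test many centralities against axioms on size, density and monotonicity. These works concern monolayer networks. We know of no earlier characterization of MD-HITS, and of none of HITS by axioms of the present kind.

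Ng, Zheng and Jordan \cite{NZJ01} showed that the sensitivity of HITS is governed by a spectral gap, whereas PageRank changes by at most a constant times the total score of the modified pages. Our stability axiom is a weak form of the latter property. Other notions of stability are studied in \cite{BRRT05,LM05,DLT06}.

For positive exponents, existence and uniqueness of MD-HITS and its relation with $\ell^p$ singular vectors are due to \cite{AT19,GTH18}. The entropy formula in \S\ref{sec:entropy} is of a known type \cite{CC09,FG18}, and equation \eqref{eq:link} is closely related to the normal labelings of hypergraphs \cite{LL18}. We include proofs because we also need negative exponents.

The closest result in method is the theorem of Aubrun and Nechita \cite{AN11} that the $\ell^p$ norms are the only permutation-invariant multiplicative norms; see also \cite{Lei11}. We take from it the idea of applying large deviations to high tensor powers. Decomposing tensor powers into types is also central to Strassen's support functionals \cite{Str91}. In our setting no norm or objective function is given. We obtain one by a separation argument, in the spirit of Myerson's derivation of utilitarian choice rules from linearity \cite{Mye81}.

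\section{The model}\label{sec:model}
Fix $d\ge2$. A \emph{network} is a nonzero nonnegative tensor $A$ on a product $X_1\times\dots\times X_d$ of finite sets. Some of these sets may be required to coincide, according to a fixed pattern. Directed graphs live on $V\times V$, and the temporal multilayer networks of \cite{AT19} live on $V\times V\times L\times L\times T$. Loops are allowed. We work either in the class of all networks or in the class of all \emph{unweighted} networks, whose entries are $0$ or $1$. The characterizations hold in each of the two classes.

A \emph{link} is a tuple $e=(e_1,\dots,e_d)$ with $A_e>0$, and $m(A)$ is the number of links. A \emph{component} in \emph{mode} $s$ is a pair $(s,i)$ with $i\in X_s$. Thus a node of a directed graph gives two components, a hub and an authority. The \emph{degree} of $(s,i)$ is $\sum_{e:e_s=i}A_e$, and the component is \emph{active} if its degree is positive. A network is \emph{regular} if, within each mode, all active components have the same degree. Two networks are \emph{isomorphic} if they differ by a relabelling of the index sets and by labels that occur in no link. Coinciding index sets are relabelled together.

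We write $A\oplus B$ for the disjoint union and $A\otimes B$ for the Kronecker product, which has index sets $X_s\times X_s'$ and entries $A_eB_{e'}$. Let $I_k$ have the $k$ unit links $(j,\dots,j)$, so that $kA:=I_k\otimes A$ consists of $k$ disjoint copies of $A$. Let $J$ be the all-ones tensor of size $2\times\dots\times2$. Then $J\otimes A$ is obtained by cloning every component of $A$ together with its links.

For a set $S$ of components, $A\setminus S$ is obtained by removing all links that meet $S$; it may be zero. We write $B\preceq A$ if $B$ is isomorphic to some $A\setminus S$. This relation is transitive and is preserved by $\oplus$ and $\otimes$.

\subsection{HITS and Multi-Dimensional HITS}
For $d=2$, the HITS vectors $h,a$ are nonnegative unit vectors with $h^TAa=\|A\|_2$, that is, a nonnegative dominant singular pair. For general $d$ and a tuple of vectors $c=(c_1,\dots,c_d)$, put
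\[
f_s(c)_i=\sum_{e:\,e_s=i}A_e\prod_{t\ne s}c_t(e_t).
\]
The MD-HITS equations ask for $\lambda_s>0$ and for vectors $c_s$, positive on active components and zero elsewhere, such that
\begin{equation}\label{eq:md}
f_s(c)_i^{\alpha_s}=\lambda_s\,c_s(i)\qquad\text{for all active }(s,i).
\end{equation}
For exponents $\alpha_s>-1$, and with $x^\pm=\max(\pm x,0)$, set
\[
\theta_s=\frac{\alpha_s}{1+\alpha_s},\qquad \Theta_\pm=\sum_s\theta_s^\pm,\qquad \Theta=\Theta_+-\Theta_- .
\]

\begin{definition}\label{def:md}
The vector $\alpha\in(-1,\infty)^d$ is \emph{admissible} if $\Theta_+<1$. In this case the \emph{MD-HITS shares} $\mu_s^\alpha(A)$ are the probability vectors proportional to $f_s(c)^{1+\alpha_s}$, where $c$ solves \eqref{eq:md}.
\end{definition}

Theorem~\ref{thm:exist} shows that the shares are well defined. If $\alpha_s>0$, then $\mu_s^\alpha$ is proportional to $c_s^{1+1/\alpha_s}$ and gives the same ranking as $c_s$. The choice $\alpha=0$ gives normalized degrees.

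Admissibility is equivalent to $\rho(M_{\alpha^+})<1$, where $M_\alpha$ has zero diagonal and $(M_\alpha)_{st}=\alpha_t$ for $s\ne t$. Indeed, the positive vector $v_s=1-\theta_s^+$ satisfies $(M_{\alpha^+}v)_s=v_s-(1-\Theta_+)$, and the claim follows from the Collatz--Wielandt bounds. For $\alpha>0$ this is the hypothesis of the uniqueness theorem in \cite{AT19}.

\subsection{The axioms}
\begin{definition}
A \emph{centrality} $\mu$ assigns to every network $A$ in the class probability vectors $\mu_s(A)$ on $X_s$, $s=1,\dots,d$, which vanish on inactive components and are preserved by isomorphisms. The \emph{score} of a set $S$ of components is $\mu(A;S)=\sum_{(s,i)\in S}\mu_s(A)_i$. We put $\mu_s(0)=0$.
\end{definition}

Write $\TV(p,q)=\frac12\|p-q\|_1$. The axioms are the following.
\begin{itemize}
\item[(U)] \emph{Uniformity.} If $A$ is regular, each $\mu_s(A)$ is uniform on the active components.
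\item[(P)] \emph{Product rule.} $\mu_s(A\otimes B)=\mu_s(A)\otimes\mu_s(B)$.
\item[(S)] \emph{Stability.} If $m(A_n)\to\infty$ and $\mu(A_n;S_n)\le m(A_n)^{-\gamma}$ for a constant $\gamma>0$, then $\TV(\mu_s(A_n\setminus S_n),\mu_s(A_n))\to0$ for every $s$.
\item[(N)] \emph{Nondegeneracy.} The scores in $I_1\oplus J$ are not all equal.
\end{itemize}
To treat HITS we use an alternative to (S). It forbids concentrating the score on one part of a network while an enlarged copy of that part is present.
\begin{itemize}
\item[(C)] \emph{Coherence.} There is $\delta_0>0$ such that $\mu(A;S)<\delta_0$ implies $J\otimes(A\setminus S)\not\preceq A$.
\end{itemize}

\subsection{Existence, uniqueness and maximality}\label{sec:entropy}
Let $\PP(A)$ be the set of probability distributions on the links of $A$. For $\pi\in\PP(A)$, let $\pi_s$ be its marginal in mode $s$. We write $H$ for Shannon entropy and $\KL$ for relative entropy, and use their standard properties \cite{CT06}. Define
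\[
w_A(\pi)=H(\pi)+\sum_e\pi_e\log A_e,\qquad
\Phi_A(\pi)=w_A(\pi)-\sum_s\theta_sH(\pi_s),\qquad
\sigma(A)=\exp\max_{\PP(A)}\Phi_A ,
\]
with $\sigma(0)=0$. Note that $\sigma$ is nondecreasing in the entries of $A$.

\begin{theorem}\label{thm:exist}
Let $\alpha$ be admissible. Then $\Phi_A$ has a unique maximizer $\pi=\pi(A)$. It is the only positive element of $\PP(A)$ such that, for some $\sigma>0$,
\begin{equation}\label{eq:link}
\sigma\,\pi_e=A_e\prod_s\pi_s(e_s)^{\theta_s}\qquad\text{for all links }e,
\end{equation}
and necessarily $\sigma=\sigma(A)$. For every $\nu\in\PP(A)$,
\begin{equation}\label{eq:gap}
(1-\Theta_+)\,\KL(\nu\|\pi)\le\log\sigma(A)-\Phi_A(\nu)\le(1+\Theta_-)\,\KL(\nu\|\pi).
\end{equation}
Equations \eqref{eq:md} have a solution, unique up to scaling each $c_s$, and $\mu^\alpha_s(A)=\pi_s$.
\end{theorem}
\begin{proof}
We have
\begin{equation}\label{eq:split}
\Phi_A(\pi)=(1-\Theta_+)H(\pi)+\sum_s\theta_s^+\big(H(\pi)-H(\pi_s)\big)+\sum_s\theta_s^-H(\pi_s)+\sum_e\pi_e\log A_e ,
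\end{equation}
and every term is concave. Suppose that a maximizer vanishes on a link, and move it a fraction $t$ of the way towards the uniform distribution. The first term gains an amount of order $t\log(1/t)$ and the others lose $O(t)$, a contradiction. So every maximizer is positive, and its Lagrange condition is \eqref{eq:link}.

Let $\pi$ be any positive solution of \eqref{eq:link}. Substituting for $\log A_e$ gives
\[
\log\sigma-\Phi_A(\nu)=\KL(\nu\|\pi)-\sum_s\theta_s\KL(\nu_s\|\pi_s).
\]
Since $0\le\KL(\nu_s\|\pi_s)\le\KL(\nu\|\pi)$, it follows that $\pi$ is the unique maximizer, that $\sigma=\sigma(A)$, and that \eqref{eq:gap} holds.

Put $c_s=\pi_s^{\theta_s}$ on active components. Summing \eqref{eq:link} over the links through a component gives $f_s(c)=\sigma\pi_s^{1-\theta_s}$, which implies \eqref{eq:md}. Conversely, given a solution $c$ of \eqref{eq:md}, let $\pi_e\propto A_e\prod_sc_s(e_s)$. Then $\pi_s\propto c_sf_s(c)\propto f_s(c)^{1+\alpha_s}$. Hence $c_s\propto\pi_s^{\theta_s}$, and $\pi$ solves \eqref{eq:link}.
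\end{proof}

\subsection{Stability of MD-HITS}
\begin{theorem}\label{thm:axioms}
For admissible $\alpha$, the centrality $\mu^\alpha$ satisfies \textup{(U), (P), (S), (N)}, and \textup{(C)} with $\delta_0=1/2$. If $\delta=\mu^\alpha(A;S)<1$, then $A\setminus S\ne0$ and
\begin{equation}\label{eq:del}
\TV\big(\mu_s^\alpha(A\setminus S),\mu_s^\alpha(A)\big)^2\le\frac{1+\Theta_-}{2(1-\Theta_+)}\log\frac1{1-\delta}.
\end{equation}
\end{theorem}
\begin{proof}
If $A$ is regular, then $\pi\propto A$ solves \eqref{eq:link}, which gives (U). The distribution $\pi(A)\otimes\pi(B)$ solves \eqref{eq:link} for $A\otimes B$. This gives (P) and $\sigma(A\otimes B)=\sigma(A)\sigma(B)$.

For $I_1\oplus J$, equation \eqref{eq:link} is solved by a distribution that is constant on the links of $J$. If $\tau$ is the mass of the isolated link and $y$ is the share of a component of $J$, the equations read $\sigma\tau^{1-\Theta}=1$ and $\sigma y^{1-\Theta}=2^{d-1}$. As $\tau+2y=1$, we obtain
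\begin{equation}\label{eq:tau}
\tau=\big(1+2^{1+(d-1)/(1-\Theta)}\big)^{-1}<1/3,
\end{equation}
which gives (N).

The links that meet $S$ have mass at most $\delta$ under $\pi=\pi(A)$. Let $\nu$ be $\pi$ conditioned on the other links, so that $\KL(\nu\|\pi)\le-\log(1-\delta)$. The distribution $\pi'=\pi(A\setminus S)$ satisfies $\Phi_A(\pi')=\log\sigma(A\setminus S)\ge\Phi_A(\nu)$. By \eqref{eq:gap},
\begin{equation}\label{eq:chain}
(1-\Theta_+)\,\KL(\pi'\|\pi)\le\log\frac{\sigma(A)}{\sigma(A\setminus S)}\le(1+\Theta_-)\log\frac1{1-\delta}.
\end{equation}
Pinsker's inequality yields \eqref{eq:del}, and hence (S). Finally, $\sigma(J)=2^{d-\Theta}>2^{1+\Theta_-}$. If $\delta<1/2$, then \eqref{eq:chain} gives $\sigma(J\otimes(A\setminus S))>\sigma(A)$, which proves (C).
\end{proof}

For nonnegative exponents there is a linear bound, valid for arbitrary changes in the links.

\begin{theorem}\label{thm:pert}
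Let $\alpha\ge0$ be admissible. Let $A,B$ be networks on the same index sets, named so that $\sigma(B)\le\sigma(A)$. Then, for every $s$,
\[
\TV\big(\mu_s^\alpha(A),\mu_s^\alpha(B)\big)\le\frac{\varepsilon}{1-\Theta},\qquad\text{where}\quad
\varepsilon:=\sum_{e:A_e>0}\pi(A)_e\Big(1-\frac{B_e}{A_e}\Big)^+\le\frac{\sigma(|A-B|)}{\sigma(A)} .
\]
Over weighted networks, the constant $1/(1-\Theta)$ in the first inequality is optimal.
\end{theorem}
\begin{proof}
Put $Z(A)=\sigma(A)^{1/(1-\Theta)}$ and $y^A=Z(A)\pi(A)$. By \eqref{eq:link}, $y^A_e=A_e\prod_sy^A_s(e_s)^{\theta_s}$. Let $G$ be a network with $G\le A$ entry-wise, and let $r$ be the maximum of $y^G_e/y^A_e$ over its links. Then $y^G_s\le ry^A_s$ for all $s$, so $y^G_e\le r^\Theta y^A_e$. Hence $r\le r^\Theta$, and therefore $y^G\le y^A$.

For the same $G$, put $\beta=\sum_e\pi(A)_eG_e/A_e$ and $\nu_e=\pi(A)_eG_e/(\beta A_e)$. By \eqref{eq:gap} with $\Theta_-=0$,
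\[
\Phi_G(\nu)\ge\log\sigma(A)-\KL(\nu\|\pi(A))+\sum_e\nu_e\log\frac{G_e}{A_e}=\log\big(\beta\sigma(A)\big).
\]
Thus $\sigma(G)\ge\beta\sigma(A)$. Taking $G=(A-B)^+$ gives the upper bound on $\varepsilon$, the case $G=0$ being trivial.

Now take $G=\min(A,B)$, for which $\beta=1-\varepsilon$. We may assume $\varepsilon<1$. Both $\pi(A)$ and $\pi(B)$ dominate $y^G/Z(A)$. Therefore
\[
\TV(\pi(A),\pi(B))\le1-\frac{Z(G)}{Z(A)}\le1-(1-\varepsilon)^{1/(1-\Theta)}\le\frac{\varepsilon}{1-\Theta},
\]
and the bound passes to the marginals.

For optimality, take two disjoint links of weights $\omega$ and $1$. Their masses $p$ and $1-p$ have ratio $\omega^{1/(1-\Theta)}$. Replacing $\omega$ by $(1-t)\omega$ gives $\varepsilon=pt$ and changes $p$ by $p(1-p)t/(1-\Theta)+O(t^2)$. Let $t\to0$ and then $\omega\to0$.
\end{proof}

In particular, deleting components of score $\delta$ moves at most $\delta/(1-\Theta)$ of the importance. An unweighted network with $m$ links has $m^{1-\Theta}\le\sigma\le m$. So if two unweighted networks have at least $m$ links and differ in $k$ links, their shares are within $k/((1-\Theta)m^{1-\Theta})$ in total variation.

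\section{The characterization}\label{sec:char}
In \S\ref{sec:cores} and \S\ref{sec:var}, $\mu$ is any centrality that satisfies (U), (P), and at least one of (S) and (C).

The proof has three steps. In a high Kronecker power of $A$, the score concentrates on a subnetwork whose size and degrees are controlled by $d+1$ entropies. We then show that no regular subnetwork can be exponentially larger than this one in all its dimensions and all its degrees. Finally, the product rule lets us add such comparisons across different networks, so that a single linear functional of the entropies accounts for all of them.

\subsection{Cores and regular completions}\label{sec:cores}
\begin{definition}
A sequence $T_n$ is a \emph{core} of a sequence of networks $P_n$ if $T_n=P_n\setminus S_n$ and there are $C_1,C_2>0$ such that $m(P_n)\le e^{C_1n}$ and $\mu(P_n;S_n)\le e^{-C_2n}$ for all large $n$.
\end{definition}

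By (P) and a union bound, the Kronecker product of cores of $P_n$ and $Q_n$ is a core of $P_n\otimes Q_n$.

\begin{lemma}\label{lem:core}
Let $T_n$ be a core of $P_n$, let $\varepsilon>0$ and let $k=k_n=\lceil e^{\varepsilon n}\rceil$. Then $k(J\otimes T_n)\preceq P_n$ holds for only finitely many $n$. In particular, $T_n\ne0$ for large $n$.
\end{lemma}
\begin{proof}
Under (C) this is immediate. Assume (S), and suppose that the relation holds for infinitely many $n$. For these $n$ we have $kT_n\preceq P_n$.

By (U) and (P), each copy of $P_n$ in $(k+1)P_n$ carries the scores $\mu(P_n)/(k+1)$. Delete components so that the first $k$ copies become $T_n$ and the last becomes $kT_n$. The deleted score is at most $e^{-C_2n}+d/(k+1)$, which is exponentially small. The number of links tends to infinity and is at most exponential. So (S) applies: the resulting network is eventually nonzero, and the remainder of the last copy has share $o(1)$ in each mode.

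However, the resulting network is isomorphic to $2kT_n$. By (U) and (P), that remainder has share exactly $1/2$, a contradiction.
\end{proof}

The next lemma allows us to apply (U) to networks that are not regular.

\begin{lemma}\label{lem:complete}
Let $R$ be regular, with $N_s$ active components of degree $D_s$ in mode $s$. Let $B$ have at most $N_s/2$ active components in mode $s$, each of degree at most $D_s$. Then there are an integer $1\le q\le m(R)$ and a regular network $R'$, with $qN_s$ active components of degree $D_s$ in mode $s$, such that $qB\preceq R'$. If $R$ and $B$ are unweighted, $R'$ can be chosen unweighted.
\end{lemma}
\begin{proof}
Let $W=N_sD_s$ be the total weight of $R$, let $|B|\le W/2$ be that of $B$, and put $W'=W-|B|$. Call the active components of $B$ \emph{old}. Using fresh labels, add \emph{new} components until mode $s$ has $N_s$ old and new ones in all.

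The \emph{deficit} of an old or new component in mode $s$ is $D_s$ minus its degree in $B$. In each mode the deficits sum to $W'$, and those of the old components sum to at most $W/2-|B|\le W'/2$. For each mode, partition $[0,W')$ into half-open intervals whose lengths are the deficits. Put the old components first in mode $1$ and last in mode $2$. To the weight of each tuple of components, add the length of the intersection of their $d$ intervals.

All degrees in mode $s$ are now $D_s$. No weight was added to a tuple of old components, because the old intervals of modes $1$ and $2$ are disjoint. Deleting the new components therefore leaves $B$. This proves the first claim with $q=1$.

If $R$ and $B$ are unweighted, the constructed weights are integers bounded by $q:=W=m(R)$. Replace each label $i$ by the labels $(i,z)$, $z\in\mathbb Z_q$. Replace each link $e$ of weight $\omega$ by the unit links
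\[
\big((e_1,z+j),(e_2,z),\dots,(e_d,z)\big),\qquad z\in\mathbb Z_q,\quad 0\le j<\omega .
\]
These links are distinct, the degrees are unchanged, and the old components span $B\otimes I_q$.
\end{proof}

\subsection{A variational principle}\label{sec:var}
Let $\Pi(A)$ be the set of $\pi\in\PP(A)$ with $\pi_s=\mu_s(A)$ for all $s$. Define the vectors in $\RR^{d+1}$
\begin{align*}
x(A,\pi)&=\big(w_A(\pi),H(\pi_1),\dots,H(\pi_d)\big),\\
x(A)&=\Big(\max_{\Pi(A)}w_A,\,H(\mu_1(A)),\dots,H(\mu_d(A))\Big),
\end{align*}
and the open convex cone
\[
\Omega=\{(u,v_1,\dots,v_d):\ 0<v_s<u\text{ for all }s\}.
\]

\begin{lemma}\label{lem:pareto}
The set $\Pi(A)$ is nonempty, and $x(A,\pi)-x(A)\notin\Omega$ for every $\pi\in\PP(A)$.
\end{lemma}
\begin{proof}
The \emph{type} of a word is its empirical distribution. Over $r$ letters there are at most $(n+1)^r$ types of words of length $n$, and the number of words of type $\nu$ lies between $(n+1)^{-r}e^{nH(\nu)}$ and $e^{nH(\nu)}$ \cite[Ch.~11]{CT06}. A component of $A^{\otimes n}$ in mode $s$ is a word over $X_s$. A link of $A^{\otimes n}$ is a word over the links of $A$, and if it has type $\nu$, its components have types $\nu_s$. The links of type $\nu$ have total weight $e^{nw_A(\nu)+O(\log n)}$.

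\emph{The typical subnetwork.} For $\eta>0$, let $T_n$ be obtained from $A^{\otimes n}$ by deleting, in each mode $s$, the words whose type has $\ell^1$ distance more than $\eta$ from $\mu_s(A)$. By (P) and Hoeffding's inequality, $T_n$ is a core of $A^{\otimes n}$. By Lemma~\ref{lem:core} it has a link for large $n$. The type of this link has marginals within $\eta$ of the $\mu_s(A)$. Since $\eta$ is arbitrary, compactness gives $\Pi(A)\ne\emptyset$.

Write $x(A)=(w^*,H_1,\dots,H_d)$, and suppose that $x(A,\pi)-x(A)=(u,v)\in\Omega$. Choose $\varepsilon>0$ with $5\varepsilon<\min(v_s,u-v_s)$ for all $s$. By compactness we can choose $\eta$ with two properties. Every distribution within $\eta$ of $\mu_s(A)$ has entropy within $\varepsilon$ of $H_s$. Every $\nu\in\PP(A)$ whose marginals are within $\eta$ of the $\mu_s(A)$ has $w_A(\nu)\le w^*+\varepsilon$.

For large $n$, the network $T_n$ then has total weight at most $e^{n(w^*+2\varepsilon)}$ and at most $e^{n(H_s+2\varepsilon)}$ active components in mode $s$. Permuting the $n$ positions preserves $T_n$, so words of the same type have the same degree. Each surviving type in mode $s$ has at least $e^{n(H_s-2\varepsilon)}$ words. Hence the degrees in mode $s$ are at most $e^{n(w^*-H_s+4\varepsilon)}$.

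\emph{A larger regular subnetwork.} Choose types $\pi^{(n)}\in\PP(A)$ of words of length $n$ with $\pi^{(n)}\to\pi$. Let $R_n\preceq A^{\otimes n}$ retain, in each mode $s$, only the words of type $\pi_s^{(n)}$. By the same symmetry, $R_n$ is regular. It contains all links of type $\pi^{(n)}$, so its numbers of active components and its degrees satisfy
\[
N_s=e^{n(H_s+v_s+o(1))},\qquad D_s\ge e^{n(w^*-H_s+u-v_s-o(1))}.
\]

\emph{The contradiction.} Let $k=\lceil e^{\varepsilon n}\rceil$ and $B_n=k^2(J\otimes T_n)$. In mode $s$, the network $B_n$ has at most $8e^{n(H_s+4\varepsilon)}$ active components, of degree at most $2^{d-1}e^{n(w^*-H_s+4\varepsilon)}$. For large $n$, Lemma~\ref{lem:complete} therefore applies to $R_n$ and $B_n$. It gives $q\le m(A)^n$ and $R_n'\succeq qB_n$. The network
\[
Q_n=(kq)R_n\oplus R_n'
\]
is regular, and it has at most $kq\,m(R_n)+\prod_s(qN_s)=e^{O(n)}$ links. By (U), the summand $R_n'$ has share $1/(k+1)$ in each mode. So $(kq)R_n$ is a core of $Q_n$, and $U_n=T_n\otimes(kq)R_n$ is a core of $A^{\otimes n}\otimes Q_n$. Exchanging Kronecker factors gives
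\[
k(J\otimes U_n)\cong R_n\otimes qB_n\preceq A^{\otimes n}\otimes Q_n
\]
for all large $n$. This contradicts Lemma~\ref{lem:core}.
\end{proof}

For $d=2$, call $\mu$ \emph{symmetric} if $\mu_1(A^T)=\mu_2(A)$ for all $A$.

\begin{theorem}\label{thm:var}
Let $\mu$ satisfy \textup{(U), (P)}, and one of \textup{(S), (C)}. There is a nonzero vector $(\kappa,b_1,\dots,b_d)$ with $\kappa\ge\sum_sb_s^+$ such that, for every network $A$, the vectors $\mu_s(A)$ are the marginals of a maximizer of
\[
\kappa\,w_A(\pi)-\sum_sb_sH(\pi_s)\qquad\text{over }\pi\in\PP(A).
\]
If $d=2$ and $\mu$ is symmetric, one can take $b_1=b_2$.
\end{theorem}
\begin{proof}
Let $K$ be the set of all differences $x(A,\pi)-x(A)$, over all networks $A$ in the class and all $\pi\in\PP(A)$. We claim that $K$ is closed under addition.

Clearly $x(A\otimes B,\pi\otimes\pi')=x(A,\pi)+x(B,\pi')$. By (P), the product of elements of $\Pi(A)$ and $\Pi(B)$ lies in $\Pi(A\otimes B)$. Conversely, $\nu\in\Pi(A\otimes B)$ is a distribution on pairs of links, and by (P) its two marginals $\pi,\pi'$ lie in $\Pi(A)$ and $\Pi(B)$. Subadditivity of entropy gives $w_{A\otimes B}(\nu)\le w_A(\pi)+w_B(\pi')$. Hence $x(A\otimes B)=x(A)+x(B)$, which proves the claim.

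Suppose that a convex combination of elements of $K$ lies in $\Omega$. Since $\Omega$ is open, we may take rational coefficients. Since it is a cone, we may clear denominators. This produces an element of $K\cap\Omega$, contrary to Lemma~\ref{lem:pareto}. So a hyperplane separates the convex hull of $K$ from $\Omega$. As $\Omega$ is a cone, we obtain a nonzero functional
\[
\ell(u,v)=\kappa u-\sum_sb_sv_s,\qquad \ell\le0\text{ on }K,\qquad \ell>0\text{ on }\Omega .
\]
Evaluate $\ell$ at the point of $\overline\Omega$ with $u=1$, with $v_s=1$ when $b_s>0$, and with $v_s=0$ otherwise. This gives $\kappa\ge\sum_sb_s^+$. If $\pi^*$ maximizes $w_A$ on $\Pi(A)$, then $x(A,\pi^*)=x(A)$. Since $\ell\le0$ on $K$, the distribution $\pi^*$ maximizes $\ell(x(A,\pi))$ on all of $\PP(A)$.

In the symmetric case, $K$ and $\Omega$ are invariant under exchanging $v_1$ and $v_2$. We may then average $\ell$ with its image under this exchange.
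\end{proof}

\subsection{Characterization of MD-HITS}
\begin{theorem}\label{thm:main}
Let $d\ge2$. A centrality on all networks of order $d$, or on all unweighted ones, satisfies \textup{(U), (P), (S)} and \textup{(N)} if and only if it equals $\mu^\alpha$ for some $\alpha\in(-1,\infty)^d$ with $\rho(M_{\alpha^+})<1$. The vector $\alpha$ is unique.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:axioms}. For necessity, take $(\kappa,b)$ from Theorem~\ref{thm:var}.

Suppose that $\kappa=0$. Then $b\le0$, and $b_s<0$ for some $s$. On $I_1\oplus J$ there is a distribution with all marginals uniform, so every maximizer has a uniform marginal in mode $s$. It thus gives mass $1/3$ to the isolated link. An automorphism exchanges the two components of $J$ in every mode, so all scores equal $1/3$. This contradicts (N).

We may therefore take $\kappa=1$. Put $\theta=b$, so that $\Theta_+\le1$ and the functional being maximized is $\Phi_A$.

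Suppose that $\Theta_+=1$, and let $\Lambda=\{s:\theta_s>0\}$. Build an unweighted network $G_n$, with distinct labels in distinct modes, from two complete blocks. The red block has $n+1$ components in each mode and the blue block has $n$. In the modes of $\Lambda$ the two blocks are disjoint. In the other modes, the blue components are identified with the first $n$ red ones. By \eqref{eq:split},
\[
\Phi_{G_n}(\pi)=\sum_{s\in\Lambda}\theta_s\big(H(\pi)-H(\pi_s)\big)+\sum_{s\notin\Lambda}|\theta_s|H(\pi_s).
\]
For $s\in\Lambda$, the conditional entropy $H(\pi)-H(\pi_s)$ is at most $(d-1)\log(n+1)$. Equality requires that $\pi$ be supported on red links and be uniform given its coordinate in mode $s$. For $s\notin\Lambda$ we have $H(\pi_s)\le\log(n+1)$. The uniform distribution on red links attains all these bounds, so every maximizer attains those for $s\in\Lambda$.

It follows that $\mu_s(G_n)$ is uniform on the red components for $s\notin\Lambda$. The same holds for $s\in\Lambda$, because the blue components of such a mode have score zero and automorphisms permute its red components transitively.

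Now delete the last red component of every mode. The deleted score is $d/(n+1)$, which is below $m(G_n)^{-1/(2d)}$ for large $n$. The remaining network is regular. By (U), the share of the blue components in a mode of $\Lambda$ rises from $0$ to $1/2$. This contradicts (S).

Hence $\Theta_+<1$. The exponents $\alpha_s=\theta_s/(1-\theta_s)$ are admissible, and $\mu=\mu^\alpha$ by Theorem~\ref{thm:exist}.

For uniqueness, let $Y_s$ consist of an isolated unit link and two unit links that share their component in mode $s$ and no other. By \eqref{eq:link}, the mass $p$ of the isolated link and the mass $p'$ of each of the other two satisfy
\[
r_s:=\log_2(p'/p)=\theta_s/(1-\Theta).
\]
Both $p$ and $p'$ are scores of components in any mode other than $s$. So $\mu$ determines the $r_s$, and
\begin{equation}\label{eq:calib}
\alpha_s=\frac{r_s}{1+\sum_{t\ne s}r_t}.
\end{equation}
This completes the proof.
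\end{proof}

The numbers $r_s$ and $\alpha_s$ have the same sign. Thus the range $\alpha>0$, $\rho(M_\alpha)<1$ of the uniqueness theorem in \cite{AT19} is singled out by one further requirement: in each $Y_s$, a component attached to the component of degree two must score higher than its counterpart on the isolated link.

Theorem~\ref{thm:main} also shows that the alternatives to MD-HITS fail to be stable by a wide margin.

\begin{corollary}
Let $\mu$ satisfy \textup{(U), (P)} and \textup{(N)}, and suppose that it is not $\mu^\alpha$ for any admissible $\alpha$. For every $\zeta>0$ there are $\gamma>0$ and networks with an arbitrarily large number $m$ of links in which deleting components of score at most $m^{-\gamma}$ either removes every link or moves some $\mu_s$ by at least $1-\zeta$ in total variation.
\end{corollary}
\begin{proof}
Axiom (S) fails for some sequence $A_n,S_n$ with an exponent $\gamma_0$. Along a subsequence, either $A_n\setminus S_n=0$ and we are done, or these networks are nonzero and the distance in a fixed mode is at least some $\varepsilon>0$. In the second case, pass from $A_n^{\otimes j}$ to $(A_n\setminus S_n)^{\otimes j}$. The deleted score is at most $j\,m(A_n)^{-\gamma_0}$. By (P) and Hoeffding's inequality, the distance is at least $1-2e^{-j\varepsilon^2/2}$. Fix $j$ large and take $\gamma=\gamma_0/(2j)$.
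\end{proof}

\subsection{Characterization of HITS}
\begin{theorem}\label{thm:hits}
Let $d=2$, and let $\mu$ be a symmetric centrality satisfying \textup{(U), (P)} and \textup{(C)}. Let $\tau$ be the hub score on the isolated link of $I_1\oplus J$. Then $0\le\tau\le1/3$, and the following hold for every network $A$.
\begin{itemize}
\item[\textup{(i)}] If $\tau=0$, then $\sqrt{\mu_1(A)}$ and $\sqrt{\mu_2(A)}$, taken entry-wise, are HITS vectors of $A$.
\item[\textup{(ii)}] If $0<\tau<1/3$, then $\mu(A)=\mu^{(\alpha,\alpha)}(A)$, where $\alpha\in(-1,1)$ is given by $\tau=(1+4^{1/(1-\alpha)})^{-1}$.
\item[\textup{(iii)}] If $\tau=1/3$, then $\mu(A)$ is the unique pair of marginals that maximizes $H(\pi_1)+H(\pi_2)$ over $\PP(A)$.
\end{itemize}
Every $\tau\in[0,1/3]$ occurs. The endpoints are realized by the limits of $\mu^{(\alpha,\alpha)}$ as $\alpha\uparrow1$ and as $\alpha\downarrow-1$, which exist on every network.
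\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:var} with $b_1=b_2=b$, and put $\Gamma(\pi)=H(\pi_1)+H(\pi_2)$.

If $\kappa=0$, then $b<0$ and $\Gamma$ is maximized. The maximizing marginals are unique by strict concavity of entropy, and $\tau=1/3$.

Otherwise take $\kappa=1$, so that $b\le1/2$. If $b<1/2$, Theorem~\ref{thm:exist} gives $\mu=\mu^{(\alpha,\alpha)}$ with $\alpha=b/(1-b)\in(-1,1)$. The formula for $\tau$ is \eqref{eq:tau}, and it maps $(-1,1)$ bijectively onto $(0,1/3)$.

If $b=1/2$, the functional is $\Psi=w_A-\Gamma/2$. For $\pi\in\PP(A)$, put $h=\sqrt{\pi_1}$ and $a=\sqrt{\pi_2}$. Jensen's inequality gives
\[
\Psi(\pi)=\sum_{i,j}\pi_{ij}\log\frac{A_{ij}h_ia_j}{\pi_{ij}}\le\log(h^TAa)\le\log\|A\|_2 .
\]
For any HITS vectors $h,a$, the choice $\pi_{ij}=A_{ij}h_ia_j/\|A\|_2$ has marginals $h^2,a^2$ and attains the bound. So the marginals of every maximizer are squares of HITS vectors, and $\tau=0$. These three cases prove (i)--(iii).

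It remains to realize the endpoints. With $\theta=\alpha/(1+\alpha)$, let $\pi^\theta$ maximize $\Psi+(1/2-\theta)\Gamma$. As $\theta\to-\infty$, every limit point of $\pi^\theta$ maximizes $\Gamma$, so the marginals converge. As $\theta\uparrow1/2$, every limit point maximizes $\Psi$. Moreover, $\Gamma(\pi^\theta)\ge\Gamma(\nu)$ for every maximizer $\nu$ of $\Psi$. The limit points therefore maximize $\Gamma$ on the set of maximizers of $\Psi$, which is convex by \eqref{eq:split}. Their marginals are again unique. Symmetry, (U), (P), and (C) with $\delta_0=1/2$ all pass to pointwise limits.
\end{proof}

Thus, among symmetric centralities satisfying (U), (P) and (C), giving zero score to the isolated link in one network forces HITS on every network. When the dominant singular value is multiple, part (i) does not say which dominant pair is chosen.

\section{Examples}\label{sec:examples}
All examples in this section have $d=2$.

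\subsection{The curse of disconnectedness}
Arrigo and Tudisco illustrate the ambiguity of HITS with the graph whose links are $1\to j$ and $j\to6$ for $j=2,\dots,5$. Under the uniform distribution on these eight links, $\pi_1(i)\pi_2(j)=1/16$ on every link. So this distribution solves \eqref{eq:link} whenever $\alpha_1=\alpha_2$. The limit $\alpha\uparrow1$ in Theorem~\ref{thm:hits} therefore selects
\[
h\propto(2,1,1,1,1,0),\qquad a\propto(0,1,1,1,1,2).
\]
These are HITS vectors that rank node $1$ as the best hub and node $6$ as the best authority. The limit removes the dependence on a starting vector. It does not make HITS stable, and by Theorem~\ref{thm:main} no choice of squared HITS vectors can satisfy (U), (P) and (S) together.

\subsection{Independence of the axioms}
Each of the following centralities satisfies exactly three of the four axioms in Theorem~\ref{thm:main}.

\emph{Without} (U). Let $\mu_1$ and $\mu_2$ be proportional to the diagonals of $(AA^T)^2$ and $(A^TA)^2$. Axioms (P) and (N) are immediate. The scores are marginals of a random closed alternating walk of length four, chosen in proportion to its weight. Deleting $S$ conditions this walk on an event of probability at least $1-2\mu(A;S)$, which gives (S). Now take the disjoint union of $J$ and the $3\times3$ matrix with zero diagonal and ones elsewhere. This network is regular, but its unnormalized scores are $8$ and $6$.

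\emph{Without} (P). The average of $\mu^{(0,0)}$ and $\mu^{(1/2,1/2)}$ inherits (U), (S) and, by \eqref{eq:tau}, (N). It gives the isolated link of $I_1\oplus J$ the mean of $1/5$ and $1/17$. In the Kronecker square it gives the isolated link the mean of their squares, which violates (P).

\emph{Without} (S). Take the limit $\alpha\uparrow1$ in Theorem~\ref{thm:hits}.

\emph{Without} (N). Choose an active hub uniformly, follow one of its links with probability proportional to the weight, and take the two marginals. This satisfies (U) and (P). A deletion cannot lower the probability of a surviving link, so it moves at most $\mu(A;S)$ of the mass, and (S) holds. All scores in $I_1\oplus J$ equal $1/3$.

\section{Conclusions}
For centralities given by shares on all networks of a fixed order, uniformity, the product rule, stability and nondegeneracy leave only MD-HITS, with exponents $\alpha_s>-1$ satisfying $\rho(M_{\alpha^+})<1$. The remaining freedom consists of $d$ numbers, which \eqref{eq:calib} recovers from networks with three links. For symmetric centralities on directed graphs, replacing stability by coherence adds HITS as an endpoint of the family.

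Two questions remain open. For degenerate centralities, Theorem~\ref{thm:var} holds with $\kappa=0$ and need not determine the scores in modes with $b_s=0$; a full classification of these is missing. It would also be useful to know which centralities appear if (P) is required only after summing the scores over one of the two factors.

\end{document}
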